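\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\oraclep}{\mathcal{O}_{\mP}}
\newcommand{\slack}{\operatorname{sl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}

\title{Linear Convergence over Polytopes with a Bounded Total Number of Linear Optimization Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

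\begin{abstract}
Over many polytopes a linear objective is far easier to minimize than a nonlinear one. It is therefore natural to ask how many linear optimization steps it takes to minimize a smooth and strongly convex function. Garber and Hazan showed that $O(\kappa n\mu^2\log(1/\epsilon))$ steps give error $\epsilon$, where $n$ is the dimension and $\kappa,\mu$ are condition numbers of the function and of the polytope. Later work improved the factor in front of $\log(1/\epsilon)$.

We remove the dependence on $\epsilon$. Our main result is an algorithm that converges linearly and performs only $O(n^2+n(d+1)\log(2n\kappa\mu))$ linear optimization steps during its entire infinite run, where $d\le n$ is the dimension of the optimal face. After $O(n(d+1)\log(2n\kappa\mu))$ iterations its error bound halves every $O(\min\{\sqrt{\kappa},d+1\})$ iterations. We assume neither strict complementarity nor anything about the position of the optimum. We also show that every convergent deterministic algorithm needs $\Omega(n^2)$ linear optimization steps, even for $\kappa=3$ and $\mu=O(n^3)$. For polynomially conditioned problems our total is thus optimal up to a factor of $\log n$, and up to a constant when $1\le d=O(n/\log n)$.
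\end{abstract}

\section{Introduction}

A first-order method for a constrained problem needs some way to access the feasible set. Projected gradient methods use projections. Conditional gradient methods \cite{FW,Jaggi} use only the minimization of linear functions, and build their iterates as convex combinations of the minimizers. For path, matching and matroid polytopes this is a classical combinatorial task, which is much cheaper than a projection. The number of these linear optimization steps is the standard measure of complexity in this model.

For a $\beta$-smooth and $\sigma$-strongly convex function over a polytope in $\reals^n$, Garber and Hazan \cite{GH} obtained error $C\exp(-t/(4\kappa n\mu^2))$ after $t$ gradient evaluations and $t$ linear optimization steps. Here $C$ bounds the initial error, $\kappa=\beta/\sigma$, and $\mu$ is a geometric parameter of the polytope. In this bound, and in the later worst-case rates we know of, each further digit of accuracy costs further linear optimization steps. A polytope is a finite object, so this need not go on forever. However, it may have exponentially many vertices, and the optimum may be arbitrarily close to a degenerate position.

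Our main contribution is an algorithm whose \emph{total} number of linear optimization steps is $O(n^2\log(2n\kappa\mu))$, however long it runs. It converges linearly, and $\mu$ affects only the length of an initial phase, through a logarithm. After this phase the rate is at least that of Nesterov's accelerated method, up to a constant in the exponent. Table~\ref{tab} compares the bounds.

\begin{table}[H]
\centering
\begin{tabular}{|l|l|l|}
\hline
Method & Linear optimization steps & Gradient evaluations\\ \hline
Garber and Hazan \cite{GH} & $\kappa n\mu^2\,\ell$ & $\kappa n\mu^2\,\ell$\\ \hline
Away steps \cite{LJ} & $\kappa(D/\delta)^2\,\ell$ & $\kappa(D/\delta)^2\,\ell$\\ \hline
Sliding \cite{LZ} & $\beta D^2/\epsilon$ & $\sqrt{\kappa}\,\ell$\\ \hline
Garber \cite{G26} & $\kappa(d+1)(D/\xi)^2\,\ell$ & $\kappa(d+1)(D/\xi)^2\,\ell$\\ \hline
Halbey et al.\ \cite{HWP} & $n^2\log(2n)\,\ell$ & $n\,\ell$\\ \hline
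This paper & $n^2+n(d+1)\Lambda$ & $n(d+1)\Lambda+\min\{\sqrt\kappa,d+1\}\,\ell$\\ \hline
\end{tabular}
\caption{Order of the number of oracle calls for error $\epsilon$. Here $\ell$ is $\log(1/\epsilon)$, with scale factors inside the logarithm suppressed, $\Lambda=O(\log(2n\kappa\mu))$, and $\delta$ is the pyramidal width. The other parameters are defined in Section~\ref{sec:prelim}. The method of \cite{G26} optimizes over faces of the polytope. Line searches are not counted.}
\label{tab}
\end{table}

We also prove that the term $n^2$ cannot be avoided by any deterministic algorithm that converges to the optimum.

Our results concern oracle calls in exact arithmetic. The work between calls is heavier than in \cite{GH}, since it includes centers of gravity, and we make no claim about running time.

\subsection{Related work}

\paragraph*{Linearly convergent conditional gradient methods}
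After \cite{GH}, global linear rates were proved for away-step and pairwise methods \cite{LJ,BS,PR}. Garber \cite{G26} recently replaced the ambient dimension by the dimension of the optimal face, using linear optimization over faces. These bounds are polynomial in the conditioning and proportional to $\log(1/\epsilon)$. The bound of \cite{G26} has no explicit factor $n$, so it can be smaller than ours at moderate accuracy.

Sliding \cite{LZ} has accelerated gradient complexity, at the price of order $1/\epsilon$ linear optimization steps. Locally accelerated methods \cite{DCP} reach the accelerated rate after a phase whose length depends on the position of the optimum. Their idea of accelerating over vertices that are already known is used here too. The improved bounds in \cite{G20,G25} rely on complementarity conditions. Lazy methods \cite{BPZ} avoid oracle calls by storing vertices. We also store linear objectives whose minimizer is known.

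\paragraph*{Cutting planes and exact solutions}
Halbey, Welzel and Pokutta \cite{HWP} obtain bounds of the form $\mathrm{poly}(n)\log(1/\epsilon)$ for every compact convex set, even for nonsmooth objectives. We use a variant of their joint localization scheme, which rests on the accuracy certificates of \cite{NOR}, as a subroutine.

Fully corrective methods with exact subproblems terminate, but the general bound is the number of vertices, and Wolfe's method can indeed take exponentially many steps \cite{DHR}. For linear programming, Tardos \cite{Tardos} showed how to reach an exact solution by solving to moderate accuracy, fixing part of the solution and repeating. Dadush, V\'egh and Zambelli \cite{DVZ} solve linear programs exactly with $O(n^2\log(n/\delta'))$ calls to a separation oracle, for a geometric condition number $\delta'$. Theirs is the closest result in spirit, and our outer loop follows the same general plan. In our setting the objective is nonlinear and is seen only through gradients, so the optimum is in general never known exactly. The algorithm must stop calling the oracle while it is still learning where the optimum is.

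\subsection{Paper Structure}
Section~\ref{sec:prelim} fixes notation and defines \emph{verification oracles}. Section~\ref{sec:results} states the results informally. Section~\ref{sec:main} gives the algorithm and analyzes it, treating the verification oracle as a black box. Section~\ref{sec:verify} constructs this oracle, and Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

All norms are Euclidean, and $\ball_r(x)$ is the closed ball of radius $r$ around $x$.

\begin{definition}
A differentiable function $f$ is $\beta$-smooth and $\sigma$-strongly convex over a convex set $\mK$ if for all $x,y\in\mK$,
$$\|\nabla f(x)-\nabla f(y)\|\le\beta\|x-y\|,\qquad f(y)\ge f(x)+\nabla f(x)\cdot(y-x)+\frac{\sigma}{2}\|x-y\|^2 .$$
We write $\kappa=\beta/\sigma$.
\end{definition}

We take $\mK=\reals^n$, except in Subsection~\ref{sec:feasible}, which treats functions that are available only on the polytope.

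Let $\mP=\{x\in\reals^n \mid A_1x=b_1,\ A_2x\le b_2\}$ be a polytope with more than one point, where the rows $A_2(j)$ have unit norm. Let $\mV$ be its vertex set and $D$ its diameter. The slack $\slack_j(x)=b_2(j)-A_2(j)\cdot x$ is an affine and $1$-Lipschitz function of $x$. Let $\xi$ be the smallest positive value of $\slack_j(v)$ over all $j$ and all $v\in\mV$. The parameter of \cite{GH} is $\mu=\psi D/\xi$, where $\psi\in[1,\sqrt n]$ is the largest spectral norm of a matrix formed by linearly independent rows of $A_2$. Thus $1\le D/\xi\le\mu$.

As in \cite{GH}, the algorithm knows $\beta,\sigma,D,\xi$. An upper bound on $D$ and a positive lower bound on $\xi$ serve equally well. It accesses $\mP$ only through a linear optimization oracle $\oraclep(c)\in\arg\min_{v\in\mV}c\cdot v$. An \emph{iteration} consists of at most one gradient evaluation and at most one call to $\oraclep$.

Let $x^*$ be the minimizer of $f$ over $\mP$ and let $g^*=\nabla f(x^*)$. Let $\mF^*$ be the smallest face containing $x^*$ and let $d=\dim\mF^*$. The algorithm does not know $d$. Since $x^*$ lies in the relative interior of $\mF^*$,
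\begin{equation}\label{eq:opt}
g^*\cdot(x-x^*)\ge0\ \text{ for } x\in\mP,\qquad g^*\cdot(x-x^*)=0\ \text{ for } x\in\mF^* .
\end{equation}
Consequently
\begin{equation}\label{eq:face}
\frac{\sigma}{2}\|x-x^*\|^2\le f(x)-f(x^*)\le\frac{\beta}{2}\|x-x^*\|^2\quad\text{for } x\in\mF^* .
\end{equation}

A feasible point is stored as a convex combination $x=\sum_{v}\lambda_v(x)v$ of vertices, and $\supp(x)$ is the set of vertices with positive weight in the stored combination. All thresholds will be powers of a single number. We set
$$M=100\,n^2\kappa D/\xi,\qquad \Lambda=\log M=O(\log(2n\kappa\mu)).$$
In the algorithms and in the proofs of the upper bounds we rescale so that $D=\beta=1$. Then $\sigma=1/\kappa$, and $M$ is unchanged.

\subsection{Solving to Moderate Accuracy}

We use the next lemma only with $\log(1/\eta)=O(\Lambda)$. It is the joint localization scheme of \cite[Section 2]{HWP} with centers of gravity in place of ellipsoids, and we do not claim it as new. Its bound does not involve the size of the gradients, which matters below. The appendix contains a proof.

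\begin{lemma}\label{lem:solver}
Let $\mK\subset\reals^n$ be a compact convex set of diameter at most $1$, given by a linear optimization oracle. Let $F$ be $1$-smooth and $(1/\kappa)$-strongly convex over $\reals^n$, and let $\eta\in(0,1)$. With $O(n\log(2\kappa/\eta))$ gradient evaluations and oracle calls one can find a convex combination of at most $n+1$ oracle answers that is within distance $\eta$ of the minimizer of $F$ over $\mK$.
\end{lemma}

If $\mK$ is a known ball, its linear optimization oracle is explicit. In that case the accelerated projected gradient method \cite[Section 2.2]{Nesterov} also finds a point of $\mK$ within distance $\eta$ of the minimizer, using $O(\sqrt\kappa\log(2\kappa/\eta))$ gradient evaluations.

\subsection{Verification Oracles}

Most of the time our algorithm moves within the convex hull of vertices that it already has. It must then decide whether this has brought it closer to $x^*$.

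\begin{definition}[Verification Oracle]\label{def:verify}
Fix a known vertex $v_0\in\mF^*$. A sequence of pairs $(x,r)$ with $r>0$ is \emph{admissible} if every $x$ satisfies $\supp(x)\subseteq\mF^*$ and $|\supp(x)|\le5n^2$, and every radius is at most $1/M$ times the preceding one. A verification oracle is a procedure $\mathrm{Verify}(x,r)$ that accepts or rejects each pair of an admissible sequence as it arrives, so that:
\begin{enumerate}
\item if it accepts, then $\|x-x^*\|\le r/M$;
\item if it rejects, then $\|x-x^*\|>r/M^3$.
\end{enumerate}
\end{definition}

One call to $\oraclep$ per pair is enough for this. We will show that $O(n^2)$ calls, plus one for each rejection, are enough for an entire infinite sequence.

\section{Our Results}\label{sec:results}

Let $x_1$ be an initial vertex, let $C>0$ be a known upper bound on $f(x_1)-f(x^*)$, and put $m=\min\{\sqrt\kappa,d+1\}$.

\paragraph*{Linear convergence with a bounded number of calls}
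We give an algorithm whose error after $t\ge T_0$ iterations is at most
$$C\exp\left(-\Omega\left(\frac{t-T_0}{m}\right)\right),\qquad T_0=O(n(d+1)\Lambda),$$
and which calls $\oraclep$ at most $O(n^2+T_0)$ times in total. It also reaches error $\epsilon$ within $O(n\Lambda+n\log(C/\epsilon))$ iterations. Hence, apart from a constant factor and an additive $O(n\Lambda)$, its iteration bound is at no accuracy worse than that of \cite{GH}.

\paragraph*{Objectives given only on the polytope}
If $f$ is smooth and strongly convex only over $\mP$, and can be queried only there, a variant makes $O(n^2+\kappa n(d+1)\Lambda^2)$ calls to $\oraclep$ in total.

\paragraph*{Lower bound}
Every deterministic algorithm that converges on all instances with $\kappa=3$ and $\mu=O(n^3)$ makes $\Omega(n^2)$ calls to $\oraclep$ on such an instance with $d=1$.

\section{A Linearly Convergent Algorithm with a Bounded Number of Linear Optimization Steps}\label{sec:main}

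The algorithm works in rounds. It keeps a feasible point $x$, a radius $r\ge\|x-x^*\|$, and a list $B=(v_0,\dots,v_k)$ of affinely independent vertices of $\mF^*$. A round first removes a little weight from every vertex of $x$, which confines $x^*$ to a small copy of $\mP$. It then tries to improve $x$ using only the directions spanned by $B$. If this fails, it solves the problem over the small copy to moderate accuracy. We will see that the solution reveals a new vertex of $\mF^*$, so failures are rare.

\begin{algorithm}[H]
\caption{Verification-based Convex Optimization}\label{alg:main}
\begin{algorithmic}[1]
\STATE $x\gets x_1$, \quad $r\gets\min\{1,\sqrt{2\kappa C}\}$, \quad $B\gets$ the empty list
\LOOP
\STATE $\tau\gets r/\xi$, \quad $p\gets\sum_v\max\{\lambda_v(x)-\tau,0\}\,v$, \quad $s\gets\sum_v\min\{\lambda_v(x),\tau\}$
\IF{$B=(v_0,\dots,v_k)$ is not empty}
\STATE Output $y\gets p+sv_0$
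\STATE $L\gets\spn\{v_i-v_0\mid i\le k\}$, \quad $Q\gets\{y+e\mid e\in L,\ \|e\|\le s\}$
\STATE Find $x'\in Q$ within distance $r/M^4$ of the minimizer of $f$ over $Q$\label{line:ball}
\ENDIF
\IF{$B$ is not empty and $\mathrm{Verify}(x',r)$ accepts}
\STATE $x\gets x'$, \quad $r\gets r/M$
\ELSE
\STATE Let $z$ be the result of Lemma~\ref{lem:solver} for $\mK=\mP$, $F(z)=f(p+sz)/s^2$, $\eta=M^{-16}$\label{line:solve}
\STATE Append to $B$ a vertex $v\in\supp(z)$ that maximizes $\lambda_v(z)\dist(v,\aff B)$
\STATE $x\gets p+sz$, \quad $r\gets r/M^{15}$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

By convention, $\dist(v,\aff B)=1$ when $B$ is empty. Every $e\in L$ can be written uniquely as $\sum_{i=0}^kc_iv_i$ with $\sum_ic_i=0$. The weights of $y+e\in Q$ are obtained by adding $c_i$ to the weight of $v_i$ in $y$. We prove below that they remain positive. A round that executes line~\ref{line:solve} is called an \emph{expansion}.

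\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with the verification oracle of Algorithm~\ref{alg:verify}. All its outputs lie in $\mF^*$, and for a universal constant $c$ the following hold.
\begin{enumerate}
\item The entire infinite run makes at most $c\,(n^2+n(d+1)\Lambda)$ calls to $\oraclep$.
\item Let $T_0=c\,n(d+1)\Lambda$. After any $t\ge T_0$ iterations, the latest output $y$ satisfies
$$f(y)-f(x^*)\le C\exp\left(-\frac{t-T_0}{c\min\{\sqrt\kappa,d+1\}}\right).$$
\item Let $\epsilon\in(0,C)$, $\ell=\log(C/\epsilon)$ and $N=n\Lambda+n\min\{\ell,d\Lambda\}$. After an initial part of the run, consisting of $O(N+m\ell)$ iterations with $O(N+\min\{\ell,n^2\})$ calls to $\oraclep$, the latest output always has error at most $\epsilon$.
\end{enumerate}
\end{theorem}

In particular, the finitely many vertices that the algorithm ever sees contain the exact minimizer in their convex hull.

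The theorem follows from Lemma~\ref{lem:inv}, which analyzes the rounds for an arbitrary verification oracle, and Lemma~\ref{lem:verify}, which bounds the cost of the oracle. We begin with two geometric facts. The first is a variant of the mass-transfer argument of \cite{GH}. Localization by small copies of the polytope also appears in the simplex balls of \cite{WQZ}.

\begin{lemma}\label{lem:trunc}
Let $x=\sum_v\lambda_vv$ be a convex combination of vertices and let $r>0$. Put $\tau=r/\xi$, $p=\sum_v\max\{\lambda_v-\tau,0\}v$ and $s=\sum_v\min\{\lambda_v,\tau\}$. Then $0<s\le|\supp(x)|\,\tau$ and
$$\mP\cap\ball_r(x)\subseteq p+s\mP\subseteq\mP .$$
If $\|x-x^*\|\le r$, then every vertex with $\lambda_v>\tau$ lies in $\mF^*$.
\end{lemma}

\begin{proof}
The bounds on $s$ are immediate. The weights in $p$ sum to $1-s$, which gives the second inclusion. Let $u\in\mP\cap\ball_r(x)$ and $z=(u-p)/s$. The point $z$ is an affine combination of $u$ and vertices. Hence $A_1z=b_1$, and for every $j$,
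$$s\cdot\slack_j(z)=\slack_j(u)-\sum_v\max\{\lambda_v-\tau,0\}\slack_j(v).$$
If the sum vanishes, the right side is nonnegative. Otherwise some $v$ has $\lambda_v>\tau$ and $\slack_j(v)\ge\xi$. The sum is then at most $\slack_j(x)-\tau\xi=\slack_j(x)-r\le\slack_j(u)$. In both cases $\slack_j(z)\ge0$, so $z\in\mP$.

For $u=x^*$, the identity $x^*=p+sz$ writes $x^*$ as a convex combination of points of $\mP$. All points of positive weight in it belong to the face $\mF^*$.
\end{proof}

\begin{lemma}\label{lem:coef}
Let $v_0,\dots,v_k\in\mP$ satisfy $\dist(v_i,\aff\{v_0,\dots,v_{i-1}\})\ge M^{-6}$ for $i\ge1$. If $e=\sum_{i=0}^kc_iv_i$ and $\sum_ic_i=0$, then $|c_i|\le M^{7(k-i+1)}\|e\|$ for all $i$.
\end{lemma}

\begin{proof}
Put $e_i=\sum_{h=1}^ic_h(v_h-v_0)$, so that $e_k=e$. For $i\ge1$, the component of $e_i$ orthogonal to $\spn\{v_h-v_0\mid h<i\}$ has norm at least $M^{-6}|c_i|$. Thus $|c_i|\le M^6\|e_i\|$, and $\|e_{i-1}\|\le\|e_i\|+|c_i|\le M^7\|e_i\|$. This proves the claim for $i\ge1$. Finally, $|c_0|\le\sum_{i\ge1}|c_i|\le kM^{7k}\|e\|$, and $k\le n\le M$.
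\end{proof}

These coefficients may be exponentially large. The radius, however, shrinks by $M^{15}$ whenever a vertex joins $B$, and this more than compensates.

\begin{lemma}\label{lem:inv}
Let $\rho_i$ be the value of $r$ at the start of the round in which $v_i$ is appended. At the start of every round:
\begin{enumerate}
\item[(a)] $x$ is a convex combination of at most $1+(n+1)|B|$ vertices, and $\|x-x^*\|\le r$;
\item[(b)] $\dist(v_i,\aff\{v_0,\dots,v_{i-1}\})\ge M^{-6}$ for all $v_i\in B$ with $i\ge1$;
\item[(c)] if this is the $j$th round after the one in which $v_i$ was appended, then
$$\lambda_{v_i}(x)\ge\rho_i\Big(M^{-5}-2\sum_{h=1}^{j-1}M^{-6-h}\Big).$$
\end{enumerate}
Moreover, in every round after the first, $B\subseteq\mF^*$, $Q\subseteq\mF^*$ and $\|y-x^*\|\le Mr$. The pairs passed to $\mathrm{Verify}$ form an admissible sequence, and there are at most $d+1$ expansions.
\end{lemma}

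\begin{proof}
We argue by induction. In the first round (a) follows from strong convexity and $D=1$, while (b) and (c) are vacuous. Consider a round at whose start (a)--(c) hold. By (b), $|B|\le n+1$, so $|\supp(x)|\le1+(n+1)^2\le5n^2$. Lemma~\ref{lem:trunc} gives
$$\tau\le Mr,\qquad s\le Mr,\qquad x^*=p+sz^*\ \text{ for some } z^*\in\mP .$$
Since $p+s\mP\subseteq\mP$, the point $z^*$ minimizes $F(z)=f(p+sz)/s^2$ over $\mP$. The function $F$ is $1$-smooth and $(1/\kappa)$-strongly convex, so Lemma~\ref{lem:solver} applies to it.

\emph{The weights of $B$ stay positive.} Suppose $B=(v_0,\dots,v_k)$ is not empty, and fix $i$, with $j$ as in (c). Since the start of the round that appended $v_i$, exactly $j$ rounds have been completed, and $k-i+1$ of them were expansions. Hence $r=\rho_iM^{-j-14(k-i+1)}$, and
$$M^{7(k-i+1)}\cdot Mr\le\rho_iM^{-6-j}.$$
The left side bounds $\tau$. By Lemma~\ref{lem:coef} it also bounds $|c_i|$ for every $e\in L$ with $\|e\|\le s$. So the weight of $v_i$ in $p$, and in every point of $Q$, is at least
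$$\rho_i\Big(M^{-5}-2\sum_{h=1}^{j}M^{-6-h}\Big)>0 .$$
This gives (c) for $v_0,\dots,v_k$ in the next round, whichever branch is taken. It also shows that every point of $Q$ is a convex combination of the vertices of positive weight in $p$, and that $B$ consists of such vertices. By Lemma~\ref{lem:trunc} they lie in $\mF^*$. Thus $B\subseteq\mF^*$ and $Q\subseteq\mF^*$, and the pair $(x',r)$ meets the requirements of Definition~\ref{def:verify}. Also $\|y-x^*\|=s\|v_0-z^*\|\le s\le Mr$.

\emph{Accepted rounds.} If $\mathrm{Verify}$ accepts, then $\|x'-x^*\|\le r/M$ and $\supp(x')\subseteq\supp(x)$. So (a) and (b) persist.

\emph{Expansions.} We have $\|p+sz-x^*\|\le sM^{-16}\le rM^{-15}$, and at most $n+1$ vertices enter the support. So (a) persists. We claim that the appended vertex $v$ satisfies
\begin{equation}\label{eq:newvertex}
s\lambda_v(z)\cdot\dist(v,\aff B)\ge r/M^5,
\end{equation}
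where $B$ is the list before $v$ is appended. The first factor is at most $Mr$ and the second at most $1$. Therefore \eqref{eq:newvertex} implies $\dist(v,\aff B)\ge M^{-6}$ and $s\lambda_v(z)\ge r/M^5$, which are (b) and (c) for $v$.

In the first round $s=\min\{1,\tau\}\ge r$ and $\lambda_v(z)\ge1/(n+1)$, so \eqref{eq:newvertex} holds. In a later expansion $\mathrm{Verify}$ has rejected. Let $\hat x$ be the projection of $x^*$ onto the affine space $y+L=p+s\aff B$. Then $\|\hat x-y\|\le\|x^*-y\|\le s$, so $\hat x\in Q$. The minimizer $x_Q$ of $f$ over $Q$ has $f(x_Q)\le f(\hat x)$, and \eqref{eq:face} gives $\|x_Q-x^*\|\le\sqrt\kappa\,\|\hat x-x^*\|$.

If $\|\hat x-x^*\|\le r/M^4$, then $\|x'-x^*\|\le(\sqrt\kappa+1)r/M^4\le r/M^3$, which contradicts the rejection. Hence $\dist(x^*,y+L)>r/M^4$. The distance to an affine space is a convex function, so
$$\sum_us\lambda_u(z)\dist(u,\aff B)\ \ge\ \dist(p+sz,\,y+L)\ \ge\ \frac{r}{M^4}-\frac{r}{M^{15}}\ \ge\ \frac{r}{2M^4}.$$
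The sum has at most $n+1\le M/2$ terms, and its largest term therefore satisfies \eqref{eq:newvertex}. This completes the induction.

Every expansion lengthens $B$, which remains an affinely independent subset of $\mF^*$. So there are at most $d+1$ expansions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The outputs lie in $\mF^*$ by Lemma~\ref{lem:inv}. An execution of line~\ref{line:solve} takes $O(n\Lambda)$ iterations.

After scaling by $2s$, line~\ref{line:ball} is a problem over a known ball of diameter $1$ and dimension $k\le d$, for which accuracy $M^{-5}/2$ suffices. We solve it by Lemma~\ref{lem:solver} inside $y+L$ if $k+1\le\sqrt\kappa$, and by the accelerated method otherwise. This takes $O(m\Lambda)$ gradient evaluations and no call to $\oraclep$.

By Lemma~\ref{lem:verify}, verification uses one gradient per round. It makes at most $5K$ calls to $\oraclep$ in the first $K$ rounds, and $O(n^2)$ calls in total, because there are at most $d$ rejections. Thus the first $K$ rounds take
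\begin{equation}\label{eq:cost}
\begin{split}
&O\big(Km\Lambda+n\Lambda\min\{K,d+1\}\big)\ \text{ iterations and}\\
&O\big(\min\{K,n^2\}+n\Lambda\min\{K,d+1\}\big)\ \text{ calls to }\oraclep .
\end{split}
\end{equation}
Letting $K\to\infty$ proves part 1.

After $K\ge1$ rounds we have $r^2\le2\kappa CM^{-2K}$, and the next output requires no oracle call. By \eqref{eq:face} and Lemma~\ref{lem:inv}, this output and all later ones have error at most
\begin{equation}\label{eq:err}
\tfrac12M^2\cdot2\kappa CM^{-2K}\le Ce^{-(2K-3)\Lambda}.
\end{equation}
By \eqref{eq:cost}, for a universal constant $c'$, at least $(t-c'n(d+1)\Lambda)/(c'm\Lambda)-1$ rounds are complete after $t$ iterations. Substituting this in \eqref{eq:err} and using $m\le d+1$ proves part 2. Part 3 follows from \eqref{eq:cost} and \eqref{eq:err} with $K=\lceil3/2+\ell/(2\Lambda)\rceil$.
\end{proof}

\subsection{Objectives Given Only on the Polytope}\label{sec:feasible}

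\begin{corollary}
Suppose that $f$ is $\beta$-smooth and $\sigma$-strongly convex only over $\mP$, and that its gradient can be evaluated only in $\mP$. A variant of Algorithm~\ref{alg:main} makes $O(n^2+\kappa n(d+1)\Lambda^2)$ calls to $\oraclep$ in total, and reaches every error $\epsilon\in(0,C)$ after $O(\kappa(\Lambda+\log(C/\epsilon)))$ gradient evaluations.
\end{corollary}

\begin{proof}
Outside lines~\ref{line:ball} and~\ref{line:solve}, the algorithm and its analysis use $f$ only on $\mP$. We implement these two lines by projected gradient steps. For a function $F$ that is $1$-smooth and $(1/\kappa)$-strongly convex over $\mK$, with minimizer $z^*$, and for $z\in\mK$, the projection $z^+$ of $z-\nabla F(z)$ onto $\mK$ satisfies the standard inequality
$$0\le2(F(z^+)-F(z^*))\le(1-1/\kappa)\|z-z^*\|^2-\|z^+-z^*\|^2 .$$
So each step contracts the distance to $z^*$ by a factor of at most $1-1/(2\kappa)$.

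In line~\ref{line:ball} the projection is explicit and $O(\kappa\Lambda)$ steps suffice. In line~\ref{line:solve} we compute each projection to accuracy $\eta/(4\kappa)$ by applying Lemma~\ref{lem:solver} to a known quadratic. This returns a feasible point with at most $n+1$ vertices, using $O(n\Lambda)$ calls to $\oraclep$ and no gradient of $f$. The projection errors accumulate to at most $\eta/2$, so again $O(\kappa\Lambda)$ steps suffice. The count of rounds and expansions is unchanged.
\end{proof}

\section{Construction of a Verification Oracle}\label{sec:verify}

We first give an oracle that calls $\oraclep$ once per pair, and then show how to avoid all but finitely many of these calls.

\subsection{Verification with One Call per Pair}

Define the pairwise gap of a point $x$ by
$$\gamma(x)=\max_{u\in\supp(x)}\nabla f(x)\cdot u-\min_{v\in\mV}\nabla f(x)\cdot v .$$
The upper bound on $\|x-x^*\|$ in the next lemma is of the kind used to analyze away steps \cite{LJ,BS}.

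\begin{lemma}\label{lem:gap}
If $\supp(x)\subseteq\mF^*$ and $|\supp(x)|\le5n^2$, then $\gamma(x)\le\|x-x^*\|\le\frac{M}{20}\gamma(x)$.
\end{lemma}

\begin{proof}
Put $g=\nabla f(x)$ and $r=\|x-x^*\|$. For $u\in\supp(x)$ and $v\in\mV$, \eqref{eq:opt} gives $g\cdot(u-v)\le(g-g^*)\cdot(u-v)\le r$. This is the first inequality.

For the second we may assume $r>0$. By Lemma~\ref{lem:trunc}, $x^*=p+sz^*$ with $z^*\in\mP$ and $s\le5n^2r/\xi$. Also $x=p+sz$ with $z$ in the convex hull of $\supp(x)$. By strong convexity and \eqref{eq:opt},
$$r^2/\kappa\le(g-g^*)\cdot(x-x^*)=g\cdot(x-x^*)=s\,g\cdot(z-z^*)\le(5n^2r/\xi)\,\gamma(x).\qedhere$$
\end{proof}

Accepting exactly when $\gamma(x)\le r/M^3$ therefore gives a verification oracle.

\subsection{Verification with Finitely Many Calls}

We maintain a convex set $\mN$ of linear objectives that are known to be minimized over $\mP$ at $v_0$. For $c\in\mN$ and $v\in\mV$ we have $g\cdot(v_0-v)\le(g-c)\cdot(v_0-v)\le\|g-c\|$. Hence, with $g=\nabla f(x)$,
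\begin{equation}\label{eq:lazy}
\gamma(x)\le\hat\gamma(x):=\max_{u\in\supp(x)}g\cdot(u-v_0)+\dist(g,\mN).
\end{equation}
Evaluating $\hat\gamma$ requires no call to $\oraclep$.

The difficulty is that $g^*$ may lie on the boundary of the normal cone at $v_0$, and that we only ever see approximations to it. To certify arbitrarily small errors, $\mN$ must eventually contain $g^*$ exactly. For this purpose Algorithm~\ref{alg:refresh} tries to recover the exact span of a face of $\mP$ from an approximate gradient.

\begin{algorithm}[H]
\caption{$\mathrm{Verify}(x,r)$}\label{alg:verify}
\begin{algorithmic}[1]
\STATE Kept between invocations: the set $\mN$, initially $\{0\}$, and a counter, initially $0$
\STATE $g\gets\nabla f(x)$
\STATE If $\hat\gamma(x)\le r/M^2$, return \emph{accept}\label{line:lazy}
\STATE Compute $\gamma(x)$ by calling $\oraclep(g)$. If $\gamma(x)>r/M^3$, return \emph{reject}
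\STATE Increment the counter. If it is now a multiple of $n$, run $\mathrm{Refresh}(g,r)$\label{line:count}
\STATE Return \emph{accept}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\mathrm{Refresh}(g,r)$}\label{alg:refresh}
\begin{algorithmic}[1]
\STATE $U\gets\emptyset$, \quad $E\gets\emptyset$
\FOR{$i=1,\dots,n$}
\STATE Choose a unit vector $e$ orthogonal to $U\cup E$, and let $v^\pm\gets\oraclep(g\pm re)$
\STATE If $e\cdot(v-v_0)\ne0$ for some $v\in\{v^+,v^-\}$, add one such $v-v_0$ to $U$. Otherwise add $e$ to $E$
\ENDFOR
\STATE $H\gets(\spn U)^\perp$, \quad $c_0\gets$ the projection of $g$ onto $H$
\FOR{every $c=c_0\pm re$, with $e$ in an orthonormal basis of $H$}
\STATE If $c\cdot\oraclep(c)=c\cdot v_0$, replace $\mN$ by the convex hull of $\mN\cup\{c\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A refresh makes at most $4n$ calls to $\oraclep$. Every vector added to $\mN$ has been tested, so \eqref{eq:lazy} always holds.

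For the analysis we fix Lagrange multipliers at $x^*$. By the optimality conditions and Carath\'eodory's theorem for cones, there are a set $I$ of at most $n$ inequalities that are tight at $x^*$, and numbers $\nu_j>0$, such that
$$g^*\cdot(x-x^*)=\sum_{j\in I}\nu_j\slack_j(x)\quad\text{for all } x\in\mP .$$
Call a radius $r$ \emph{clean} if no $\nu_j$ lies in $[r/M^3,Mr]$. For a clean radius define
$$J=J(r)=\{j\in I\mid\nu_j>Mr\},\qquad g_J=g^*+\sum_{j\in I\setminus J}\nu_jA_2(j).$$
The inequalities in $I$ are tight on all of $\mF^*$, and in particular at $v_0$. Therefore
\begin{equation}\label{eq:gJ}
g_J\cdot(x-v_0)=\sum_{j\in J}\nu_j\slack_j(x)\ \text{ for } x\in\mP,\qquad\|g_J-g^*\|\le\frac{nr}{M^3}\le\frac{r}{100M^2}.
\end{equation}

\begin{lemma}\label{lem:refresh}
Let $r$ be clean, let $J=J(r)$, and suppose $\|g-g_J\|\le r/M^2$. After $\mathrm{Refresh}(g,r)$ we have $g_J\in\mN$.
\end{lemma}

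\begin{proof}
Let $G$ be the face of $\mP$ on which all inequalities in $J$ are tight. It contains $v_0$. Put $L_G=\spn\{x-v_0\mid x\in G\}$. By \eqref{eq:gJ}, $g_J$ is orthogonal to $L_G$, and $g_J\cdot(v-v_0)>Mr\xi\ge100r$ for every vertex $v\notin G$. Since $D=1$, it follows that
\begin{equation}\label{eq:inG}
\text{if }\|c-g_J\|\le2r,\text{ then every vertex that minimizes } c \text{ lies in } G.
\end{equation}
This applies to all queries of the first loop, so $U\subseteq L_G$. By construction $U\cup E$ is a basis of $\reals^n$ and $E$ is orthonormal.

We show that $\spn U=L_G$. Let $e\in E$, let $v^+$ be the answer to $g+re$, and let $x\in G$. Then $e\cdot v^+=e\cdot v_0$, and the optimality of $v^+$ gives
$$r\,e\cdot(x-v_0)=r\,e\cdot(x-v^+)\ge-g\cdot(x-v^+)=-(g-g_J)\cdot(x-v^+)\ge-r/M^2 .$$
The same argument with $v^-$ shows that $|e\cdot(x-v_0)|\le M^{-2}$.

Suppose $\spn U\ne L_G$. Then $\dim L_G+|E|>n$, so there is a unit vector $h\in L_G\cap\spn E$. By the Cauchy--Schwarz inequality,
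\begin{equation}\label{eq:thin}
|h\cdot(x-v_0)|\le\sqrt n\,M^{-2}\quad\text{for all } x\in G .
\end{equation}
Let $\bar x$ be the average of $\dim G+1$ affinely independent vertices of $G$. Every slack either vanishes at all of them, and hence on $\aff G$, or is at least $\xi/(n+1)$ at $\bar x$. Thus both points $\bar x\pm\frac{\xi}{n+1}h$ lie in $G$. Now \eqref{eq:thin} gives $\xi/(n+1)\le\sqrt n\,M^{-2}$, which contradicts the definition of $M$.

So $H=L_G^\perp$. In particular $g_J\in H$ and $\|c_0-g_J\|\le r/M^2$. Every query $c$ of the second loop is constant on $G$ and satisfies the condition in \eqref{eq:inG}. It is therefore minimized at $v_0$, and is added to $\mN$. If $H\ne\{0\}$, the convex hull of these queries contains all points of $H$ within distance $r/\sqrt n$ of $c_0$, and $g_J$ is one of them. If $H=\{0\}$, then $g_J=0\in\mN$.
\end{proof}

\begin{lemma}\label{lem:verify}
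Algorithm~\ref{alg:verify} is a verification oracle that evaluates one gradient per pair. On an admissible sequence it makes at most $5K$ calls to $\oraclep$ for the first $K$ pairs. Its total number of calls is at most $5n^2+30n$ plus the number of rejections.
\end{lemma}

\begin{proof}
An acceptance implies $\gamma(x)\le r/M^2$, and a rejection implies $\gamma(x)>r/M^3$. Correctness follows from Lemma~\ref{lem:gap}.

Call an invocation \emph{counted} if it reaches line~\ref{line:count}. One counted invocation in every $n$ runs a refresh. So the number of calls to $\oraclep$ is at all times at most the number of rejections plus five times the number of counted invocations. This gives the bound $5K$. It remains to show that at most $n^2+6n$ invocations are counted.

Consider a counted invocation with a clean radius $r$, and let $J=J(r)$. Since $\gamma(x)\le r/M^3$, Lemma~\ref{lem:gap} and \eqref{eq:gJ} give
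$$\|g-g^*\|\le\frac{r}{20M^2},\qquad\|g-g_J\|\le\frac{r}{10M^2}.$$
This has two consequences.
\begin{enumerate}
\item[(i)] If the invocation runs a refresh, then $g_J\in\mN$ from then on, by Lemma~\ref{lem:refresh}.
\item[(ii)] At the start of the invocation $g_J\notin\mN$. Otherwise \eqref{eq:opt} would give $\hat\gamma(x)\le\|g-g^*\|+\|g-g_J\|\le r/M^2$, and the invocation would have ended in line~\ref{line:lazy}.
\end{enumerate}

The radii decrease by a factor of at least $M$. So each $\nu_j$ lies in $[r/M^3,Mr]$ for at most five of them, and at most $5n$ radii are not clean. Along the clean radii the set $J(r)$ only grows, so it takes at most $n+1$ values.

A radius between two clean radii with the same set $J$ is also clean, with that same set. Thus the invocations with a given $J$ are consecutive. If $n+1$ of them were counted, one of the first $n$ would run a refresh, and by (i) the last would contradict (ii). Hence at most $5n+n(n+1)=n^2+6n$ invocations are counted.
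\end{proof}

\section{Lower bound}\label{sec:lower}

We now show that the term $n^2$ in Theorem~\ref{thm:main} is necessary. We allow any deterministic algorithm that calls a linear optimization oracle, queries the value and gradient of $f$ anywhere in $\reals^n$, and produces a sequence of outputs, which need not be feasible. The bound concerns the total number of calls of an algorithm that converges to $x^*$. It does not concern reaching a single accuracy prescribed in advance.

\begin{theorem}\label{thm:lower}
Let $n\ge6$ and $k=\lfloor n/2\rfloor-1$. There is a family of polytopes in $\reals^n$, with common bounds $D=O(\sqrt n)$, $\xi=\Omega(n^{-2})$ and $\mu=O(n^3)$, that has the following property. Suppose that the outputs of a deterministic algorithm converge to the minimizer for every polytope in the family, every linear optimization oracle for it, and every $f\in C^2(\reals^n)$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$. Then the algorithm makes at least $k^2/2$ calls to the linear optimization oracle on one such instance with $d=1$.
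\end{theorem}

On these instances Theorem~\ref{thm:main} gives $O(n^2+n(d+1)\log n)$ calls. The idea of the lower bound is that an algorithm cannot stop calling the oracle before it has seen many vertices on a facet that carries a positive multiplier. Once it has, a tiny change of $f$ gives a positive multiplier to a facet that it has hardly explored.

\begin{proof}
We assume $n=2k+2$. For odd $n$, add a coordinate that is fixed to zero in all the polytopes.

\emph{The polytopes.} Let $R\subset\reals^{2k}$ be the product of $k$ regular polygons centered at the origin, each with $2k$ sides and inradius $1$. It is a simple polytope with one inequality $a_F\cdot z\le1$ for each side $F$ of each polygon. Its smallest positive vertex slack is $4\sin^2(\pi/2k)$.

Let the collection of normals $\omega=(a_F)_F$ range over a small open neighborhood $\Omega_0$ of its original value, with each $a_F$ varying in all of $\reals^{2k}$. Since $R$ is simple, we can choose $\Omega_0$ so that all the resulting polytopes $R(\omega)$ have the combinatorial type of $R$, diameter $O(\sqrt k)$, and positive vertex slacks $\Omega(k^{-2})$. Each vertex is identified by its \emph{label}, the set of its $2k$ tight inequalities, two from each polygon. Its coordinates are the unique solution of these equations and depend continuously on $\omega$. Define
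$$\mP(\omega)=\{(z,h,w)\in\reals^{2k}\times\reals\times\reals\mid a_F\cdot z\le h\ \text{ for all } F,\quad h\le1,\quad|w|\le1\}.$$
The vertices of $\mP(\omega)$ are $(0,0,\pm1)$ and the points $(u,1,\pm1)$ with $u$ a vertex of $R(\omega)$. This gives the stated bounds on $D$ and $\xi$, and the bound on $\mu$ follows from $\psi\le\sqrt n$. We say that an oracle answer $(u,1,\pm1)$ \emph{touches} $F$ if $F$ is in the label of $u$.

\emph{The adversary's state.} The adversary proceeds in stages $j=1,\dots,k$. In stage $j$ it has chosen sides $F_1,\dots,F_j$, with $F_i$ in the $i$th polygon, and numbers $\nu_1,\dots,\nu_j>0$. Let $\mathcal A$ be the affine space of all $\omega$ such that $a_F\cdot u=1$ whenever an earlier answer $(u,1,\pm1)$ touches $F$. The adversary maintains:
\begin{enumerate}
\item[(I)] a relatively open subset $\Omega\subseteq\Omega_0$ of $\mathcal A$ and a point $\omega\in\Omega$, such that all earlier linear optimization answers are correct for every member of $\Omega$;
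\item[(II)] a function $f$ that agrees with all earlier value and gradient answers, and a point $x^\circ=(0,0,w)$ with $|w|\le1/2$, at which $f$ has not been queried, such that
\begin{equation}\label{eq:adv}
\nabla f(x^\circ)=\sum_{i=1}^j\nu_i\,(-a_{F_i},1,0).
\end{equation}
\end{enumerate}
By \eqref{eq:adv}, $x^\circ$ minimizes $f$ over $\mP(\omega)$. It lies in the relative interior of an edge. Initially $j=0$, $\Omega=\Omega_0$, $f(x)=\frac12\|x\|^2$ and $x^\circ=0$.

To restore \eqref{eq:adv} after a change, the adversary makes a \emph{correction}. It takes a smooth compactly supported function $\chi$ that equals $1$ near $x^\circ$ and vanishes near every point where a query to $f$ has been answered. It then adds $\chi(x)\,q\cdot(x-x^\circ)$ to $f$, for a vector $q$. This shifts the gradient near $x^\circ$ by $q$ and changes no earlier answer.

In the $t$th correction we require that the added function, its gradient and its Hessian have norm at most $2^{-t-1}$ everywhere, and that $x^\circ$ moves by at most $2^{-t-1}$. The first requirement holds for all sufficiently small $q$. Thus $\frac12I\preceq\nabla^2f\preceq\frac32I$ and $|w|\le1/2$ throughout.

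\emph{The adversary's moves.} There are three.
\begin{itemize}
\item \emph{Starting stage $j$.} It chooses as $F_j$ a side of the $j$th polygon touched by the fewest answers so far. It picks $\nu_j>0$ so small that a correction restores \eqref{eq:adv}. The stage ends once $k$ answers in total touch $F_j$.

\item \emph{A query to $f$.} If the query point is $x^\circ$, it first moves $x^\circ$ slightly along the edge, within the region where $\chi=1$, and makes a correction. The required $q$ tends to zero with the length of the move. In either case it then answers according to the current $f$.

\item \emph{A linear objective $c$.} A repeated objective receives its old answer. Otherwise the adversary shrinks $\Omega$ around $\omega$ so that a correction can restore \eqref{eq:adv} for any new choice of $\omega$ in $\Omega$. For each vertex, identified combinatorially, the set of parameters for which it minimizes $c$ is closed in $\Omega$. Finitely many such sets cover $\Omega$, so one of them has a nonempty relative interior $\Omega'$. The adversary picks a new $\omega\in\Omega'$, makes the correction, and returns that vertex of $\mP(\omega)$. The new $\Omega$ is the intersection of $\Omega'$ with the new $\mathcal A$. The returned vertex has the same coordinates throughout this set, so (I) persists.
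\end{itemize}

\emph{Counting the calls.} If the algorithm ever makes $k^2/2$ linear optimization calls against this adversary, the current pair $(\mP(\omega),f)$ is the required instance. Suppose that it never does.

An answer touches at most two of the $2k$ sides of each polygon. So fewer than $k/2$ answers touch $F_j$ when it is chosen, and a completed stage contains more than $k/2$ calls. Hence some stage $j\le k$ never ends.

Eventually $\Omega$ and $\omega$ no longer change. The corrections are summable, so $f$ and $x^\circ$ have limits, which we denote by the same letters. The limit $f$ is $C^2$, obeys the Hessian bounds, agrees with every answer, and satisfies \eqref{eq:adv}. Thus $x^\circ$ minimizes $f$ over $\mP(\omega)$.

Fewer than $k$ answers $(u,1,\pm1)$ touch $F_j$, so their vectors $u$ span a subspace $S$ of dimension less than $k$. The face of $R(\omega)$ on which $F_1,\dots,F_j$ are tight has dimension $2k-j\ge k$. It therefore has a vertex $\bar u\notin S$. Choose $e\perp S$ with $e\cdot\bar u>0$, and let $\omega'$ be obtained from $\omega$ by replacing $a_{F_j}$ with $a_{F_j}-\theta e$. Then $\omega'\in\mathcal A$.

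For small $\theta>0$ we have $\omega'\in\Omega$, and the vertex $u'$ of $R(\omega')$ with the label of $\bar u$ satisfies $e\cdot u'>0$. In terms of the normals of $\omega$, we have $a_{F_i}\cdot u'=1$ for $i<j$ and $a_{F_j}\cdot u'=1+\theta\,e\cdot u'$. The point $x^\circ+(u',1,0)$ lies in $\mP(\omega')$, and by \eqref{eq:adv},
$$\nabla f(x^\circ)\cdot(u',1,0)=-\nu_j\theta\,e\cdot u'<0 .$$
So $x^\circ$ does not minimize $f$ over $\mP(\omega')$.

By (I), all the answers are correct for both $(\mP(\omega),f)$ and $(\mP(\omega'),f)$. With oracles that give these answers, the algorithm produces the same outputs on two instances with different minimizers. This contradicts its convergence.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:solver}}

Let $z^*$ be the minimizer of $F$ over $\mK$ and let $c^*=\nabla F(z^*)$. Obtain a point $u\in\mK$ from the oracle. Put $W_0=\ball_2(u)\times\ball_2(\nabla F(u))\subset\reals^{2n}$, a set of diameter less than $6$. Let $\alpha=\eta^2/(120\kappa)$, and let $T=O(n\log(2\kappa/\eta))$ be the smallest integer with $(1-1/e)^T<\alpha^{2n}$.

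For $t=1,\dots,T$, let $w_t=(z_t,c_t)$ be the center of gravity of $W_{t-1}$, let $v_t$ be the oracle's answer to $c_t$, and set
$$h_t=(\nabla F(z_t)-c_t,\ z_t-v_t),\qquad W_t=\{w\in W_{t-1}\mid h_t\cdot(w_t-w)\ge0\}.$$
The two components of $h_t$ have norm at most $4$ and $3$, so $\|h_t\|\le5$. We claim that some probability vector $\pi$ satisfies
\begin{equation}\label{eq:cert}
\sum_t\pi_t\,h_t\cdot(w_t-w)\le30\alpha\quad\text{for all } w\in W_0 .
\end{equation}

If some $h_t$ is zero, we stop and put all the weight on that index. Otherwise we use Gr\"unbaum's theorem \cite{Grunbaum}: each side of a hyperplane through the center of gravity of a convex body contains at most a $1-1/e$ fraction of its volume. It gives $\operatorname{vol}W_T<\alpha^{2n}\operatorname{vol}W_0$. If some $w\in W_0$ had $h_t\cdot(w_t-w)>30\alpha$ for all $t$, then $w+\alpha(W_0-w)$ would be contained in $W_T$, contradicting this bound. Hence $\max_{w\in W_0}\min_th_t\cdot(w_t-w)\le30\alpha$, and the minimax theorem yields \eqref{eq:cert}. Finding $\pi$ is an explicit convex problem that needs no oracle calls.

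For $\|q\|\le1$ the point $w=(z^*,c^*+q)$ lies in $W_0$, and
$$h_t\cdot(w_t-w)=(\nabla F(z_t)-c^*)\cdot(z_t-z^*)+(c_t-c^*)\cdot(z^*-v_t)-q\cdot(z_t-v_t).$$
The first term is at least $\|z_t-z^*\|^2/\kappa$. The second is nonnegative, because $v_t$ minimizes $c_t$ over $\mK$ and $z^*$ minimizes $c^*$ over $\mK$. Maximizing over $q$ in \eqref{eq:cert} gives
$$\frac1\kappa\sum_t\pi_t\|z_t-z^*\|^2+\Big\|\sum_t\pi_t(z_t-v_t)\Big\|\le\frac{\eta^2}{4\kappa}.$$
By Jensen's inequality $\|\sum_t\pi_tz_t-z^*\|\le\eta/2$, and so $\|\sum_t\pi_tv_t-z^*\|\le\eta/2+\eta^2/(4\kappa)\le\eta$. By Carath\'eodory's theorem, $\sum_t\pi_tv_t$ is a convex combination of at most $n+1$ of the answers $v_t$. \qed

\end{document}
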